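# On generalized expectations of a heavy-tailed population spectral distribution: a phase transition at the inverse cubic law for Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract** When the moments of a population spectral distribution are infinite, Li and Yao proposed to estimate the expectation of a bounded test function instead, and they applied the sine to the inverse cubic law. We ask how heavy a tail this idea can bear. The data are Gaussian, the dimension is proportional to the sample size $n$, and the population eigenvalues are bounded away from zero with a tail $O(t^{-a})$. The minimax error for the expectation of the sine is of order $1/n$ if $a>2$, $\sqrt{\log n}/n$ if $a=2$, and $(\log n)^{-2a/(2-a)}$ if $a<2$. The inverse cubic law is exactly critical. When the eigenvalues are its quantiles, we prove a central limit theorem for the Li–Yao estimator at rate $n/\sqrt{\log n}$, with an explicit centering for real data. For Pareto eigenvalues with $a<2$, the same estimator diverges faster than any power of $n$. Finally, a bounded continuous test function admits a polynomial rate if and only if it extends analytically, with polynomial growth, to a region of width proportional to $t^{1-a/2}$.

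**Keywords** Large sample covariance matrix · Population spectral distribution · Generalized expectation estimation · Heavy tails · Minimax rate

## 1 Introduction

Consider independent centered observations $\mathbf x_1,\dots,\mathbf x_n$ of dimension $p$, with covariance matrix $\Sigma_p$ and sample covariance matrix $S_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i^*$. The eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ of $\Sigma_p$ define the population spectral distribution (PSD) $H_p$ and its generalized expectations:

$$H_p=\frac1p\sum_{k=1}^p\delta_{\sigma_k},\qquad H_p(f)=\int f\,dH_p .$$

Methods for recovering $H_p$ when $p$ and $n$ are comparable include those of El Karoui (2008), Mestre (2008), Bai et al. (2010) and Kong and Valiant (2017).

Li and Yao (2015) estimate $H_p(f)$, for analytic $f$, by a contour integral $\widehat H(f)$, and prove asymptotic normality at rate $n$. Their motivation is a model for stock returns in which the PSD has an inverse cubic density, and hence infinite variance. They use $f=\sin$, which is integrable under every PSD. Their theorems, however, assume that $\|\Sigma_p\|$ is bounded, and this excludes the motivating model.

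Later work does not appear to cover it either. Deitmar (2025) obtains the rate $n^{\epsilon-1}$ and a Gaussian central limit theorem (CLT) for functions analytic on an explicit domain, again for bounded $\|\Sigma_p\|$. Koltchinskii (2024) estimates $\operatorname{tr}f(\Sigma_p)$ efficiently when $\|\Sigma_p\|$ and the derivatives of $f$ are bounded and the effective rank is small. A logarithmic factor already appears in his bound for eigenvalues of order $k^{-1/2}$. In his normalization, however, our test function is $\sin(\|\Sigma_p\|t)$, whose derivatives diverge. Yin (2021) and Liu et al. (2023) prove CLTs for linear statistics of $S_n$ with diverging population eigenvalues, and Cheng (2026) approximates the sample spectrum at the bulk scale under power laws. These last results do not address the estimation of $H_p(f)$.

This paper asks whether a bounded analytic test function really protects against a heavy tail. The following heuristic suggests the answer. If the tail of $H_p$ is of order $t^{-a}$, about $pt^{-a}$ eigenvalues can gather near $t$. Sampling spreads such a group over a width

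$$t\sqrt{pt^{-a}/n}\asymp t^{1-a/2}.$$

For $a<2$ this width eventually exceeds any number of periods of the sine. The inverse cubic law has $a=2$ and lies exactly on the boundary.

We make this precise for Gaussian data with $p/n\to c\in(0,\infty)$ and eigenvalues bounded away from zero. We determine the behavior of $\widehat H(\sin)$ for inverse cubic and for heavier Pareto eigenvalues. We then show that, over nonparametric tail classes, the transition affects every estimator, and we characterize the bounded continuous test functions that keep a polynomial rate.

Section 2 defines the estimator and the tail classes. The main results are stated in Sect. 3 and applied to the inverse cubic model in Sect. 4. Section 5 contains the proofs.

## 2 Generalized expectations under a tail constraint

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S_n$ and put $c_n=p/n$. The Stieltjes transform $s_n$ of the spectral distribution of the $n\times n$ companion matrix satisfies

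$$-zs_n(z)=1+\frac1n\sum_{k=1}^p\frac{\lambda_k}{z-\lambda_k}.\tag{1}$$

For an entire function $f$, the generalized expectation estimator of Li and Yao (2015) is

$$\widehat H(f)=\Big(1-\frac1{c_n}\Big)f(0)+\frac1{2\pi\mathrm i c_n}\oint zs_n'(z)f\big(-1/s_n(z)\big)\,dz,\tag{2}$$

where the contour encloses $[0,\lambda_1]$. For real data we also use the *paired estimator*. It is (2) computed from the $\lfloor n/2\rfloor$ complex vectors $(\mathbf x_{2j-1}+\mathrm i\mathbf x_{2j})/\sqrt2$, which have the same covariance matrix.

Fix $0<b<L$. For $a>0$, let $\mathcal S_a$ be the class of covariance matrices with

$$b\le\sigma_k\le L(p/k)^{1/a},\qquad 1\le k\le p .$$

The upper bounds say exactly that $H_p([t,\infty))\le(L/t)^a$ for all $t>0$. The minimax risk is

$$\mathcal R_n(f,a)=\inf_{\widehat T}\sup_{\Sigma_p\in\mathcal S_a}\mathbb E\,|\widehat T-H_p(f)|,$$

where $\widehat T$ ranges over all measurable functions of the data.

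For a small constant $\delta>0$ and $t\ge b$, set $\ell(t)=\delta t^{1-a/2}$ and $I(t)=[t,t+\ell(t)]$. Let $E_K(f,t)$ be the error of best uniform approximation of $f$ on $I(t)$ by polynomials of degree less than $K$, and define

$$\mathcal E_K(f)=\sum_{j\ge0}2^{-ja}\sup_{2^jb\le t<2^{j+1}b}E_K(f,t).$$

## 3 Asymptotic properties

We use the following assumptions.

**Assumption (a).** $p=p(n)$ and $p/n\to c\in(0,\infty)$.

**Assumption (b).** The observations are i.i.d. centered Gaussian, either real ($\beta=1$) or circular complex ($\beta=2$). We write $\kappa=2-\beta$.

**Assumption (c).** There is a constant $L'$ such that, for every $t\ge b$, the interval $[t,t+1]$ contains at most $L'(1+nt^{-3})$ population eigenvalues.

Assumption (c) is needed only in Theorem 1(ii). Inequalities are asserted for large $n$. Constants $C$ may depend on $a,b,L,L',c$ and $f$, but not on $n$ or $\Sigma_p$.

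**Theorem 1** *Assume* (a), (b) *and $\Sigma_p\in\mathcal S_2$. Let $f$ be entire, real on $\mathbb R$, and bounded on every horizontal strip. Put $V=n^{-1}\operatorname{tr}\Sigma_p^2$.*

(i) *There is an event $\mathcal G$ of probability at least $1-e^{-n}$ such that*

$$\mathbb E\big[|\widehat H(f)-H_p(f)|\,\mathbf 1_{\mathcal G}\big]\le C(\sqrt V+\kappa V)/n .$$

(ii) *If* (c) *also holds, then*

$$p\{\widehat H(f)-H_p(f)\}=\operatorname{tr}f'(\Sigma_p)(S_n-\Sigma_p)+\frac{\kappa}{2n}\operatorname{tr}\Sigma_p^2f''(\Sigma_p)+O_P(1).$$

Here $V=O(1)$ on $\mathcal S_a$ for $a>2$, and $V=O(\log n)$ on $\mathcal S_2$. For a heavier Pareto tail, $\widehat H(\sin)$ diverges although its target lies in $[-1,1]$.

**Theorem 2** *Assume* (a), (b) *and $\sigma_k=L(p/k)^{1/a}$ with $0<a<2$. Then*

$$n^{1/2-1/a}\log|\widehat H(\sin)|\longrightarrow 2Lc^{1/a}\quad\text{in probability.}$$

The next theorem concerns all estimators and all bounded continuous test functions.

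**Theorem 3** *Assume* (a) *and* (b)*, let $a>0$, and let $f:[b,\infty)\to[-1,1]$ be continuous.*

(i) *There are positive constants $\delta,\gamma,\gamma',C$, independent of $f$, such that*

$$C^{-1}\mathcal E_{\lceil2\log n\rceil}(f)-Cn^{-1/2}\le\mathcal R_n(f,a)\le C\,\mathcal E_{\lceil\gamma\log n\rceil}(f)+Cn^{-\gamma'}.$$

*The upper bound is attained by $\widehat H(F)$, truncated to $[-1,1]$, for an entire function $F$ built from $f$, $n$ and the class.*

(ii) *$\mathcal R_n(f,a)=O(n^{-\theta})$ for some $\theta>0$ if and only if, for some $\epsilon>0$, $f$ extends to a holomorphic function of at most polynomial growth on*

$$\Omega_\epsilon=\bigcup_{t\ge b}\{z:|z-t|<\epsilon t^{1-a/2}\}.$$

For example, $f(t)=\sin(t^q)$ with $q>0$ admits a polynomial rate if and only if $q\le a/2$. Indeed, on the disc centered at $t$, the largest value of $|\Im z^q|$ is of order $t^{q-a/2}$. For the sine itself we obtain the exact order.

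**Theorem 4** *Under* (a) *and* (b)*,*

$$\mathcal R_n(\sin,a)\asymp\begin{cases}1/n,&a>2,\\ \sqrt{\log n}/n,&a=2,\\ (\log n)^{-2a/(2-a)},&0<a<2.\end{cases}$$

*For $a\ge2$ the rate is attained by $\widehat H(\sin)$ truncated to $[-1,1]$, in its paired version if the data are real.*

The link between functional estimation, polynomial approximation and moment matching is due to Lepski et al. (1999). See also Cai and Low (2011), and Han et al. (2018) for a local version. Related methods are used for the spectrum of a quantum state (Fanizza et al. 2026; Bakshi et al. 2026). Our resolvent estimates use Gaussian integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011).

## 4 Application to the inverse cubic model

The PSD fitted to stock returns by Li and Yao (2015) has density $2(1-\alpha)^2(t+1-2\alpha)^{-3}$ on $[\alpha,\infty)$. We take $0<\alpha<1$ and let the population eigenvalues be its $(p+1)$-quantiles,

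$$\sigma_k=2\alpha-1+(1-\alpha)\sqrt{(p+1)/k}.\tag{3}$$

**Theorem 5** *Assume* (a), (b) *and* (3)*, and put $\mu_n=-\kappa(2np)^{-1}\sum_k\sigma_k^2\sin\sigma_k$. Then*

$$\frac n{\sqrt{\log n}}\big\{\widehat H(\sin)-H_p(\sin)-\mu_n\big\}\xrightarrow{\mathcal D}N\Big(0,\frac{(1-\alpha)^2}{\beta c}\Big).$$

*For real data, the paired estimator has the same limit without the term $\mu_n$.*

Thus the CLT at rate $n$ does not extend to this model, but only a factor $\sqrt{\log n}$ is lost. We do not know whether $\mu_n$ is always negligible for real data. Pairing removes it at no cost in asymptotic variance.

Theorem 5 concerns the full sample covariance matrix. It does not cover the standardization and the removal of six spikes in the data analysis of Li and Yao (2015).

## 5 Proofs

Write $S=S_n$, $\Sigma=\Sigma_p$, $z=x+\mathrm iy$, $R=(S-z)^{-1}$ and $|R|^2=RR^*$. Except in the lower bounds, we may take $\Sigma$ diagonal and $S=n^{-1}\Sigma^{1/2}WW^*\Sigma^{1/2}$, with $W$ a standard Gaussian matrix. Covariances are bilinear, and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$.

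Let $s(z)$ be the Marčenko–Pastur companion transform for $(c_n,H_p)$. It is the Stieltjes transform of a compactly supported probability measure, and $u=-1/s$ solves

$$z=\zeta(u):=u+\frac1n\sum_k\frac{\sigma_ku}{u-\sigma_k}.\tag{4}$$

Put $u_n=-1/s_n$, $\tilde s=\mathbb Es_n$ and $\tilde u=-1/\tilde s$. For $y>0$ we have $\Im u\ge y$ and $\Im\tilde u\ge y$, as for any probability measure. Also $\lambda/|\lambda-z|\le|z|/y$ for $\lambda\ge0$.

We need three standard facts. First, $\rho=1+\|W\|^2/n$ has bounded moments of every order, and there is a constant $\rho_0$ such that $\mathcal G=\{\rho\le\rho_0\}$ has probability at least $1-e^{-n}$ (Davidson and Szarek 2001). Since $S\le\rho\Sigma$, we have $\lambda_k\le\rho\sigma_k$.

Second, if $\phi(S)$ has differential $\operatorname{tr}(M\,dS)$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}\phi(S)\le\frac Cn\,\mathbb E\big(\|\Sigma^{1/2}MS^{1/2}\|_F^2+\|\Sigma^{1/2}M^*S^{1/2}\|_F^2\big).\tag{5}$$

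Third, for a deterministic matrix $D$, deleting one observation changes $\operatorname{tr}DR$ by at most $\|D\|/y$ (Silverstein and Bai 1995, Lemma 2.6). By the Efron–Stein inequality,

$$\operatorname{Var}\operatorname{tr}DR\le n\|D\|^2/y^2.\tag{6}$$

### 5.1 Lemmas

Let $U_A=\{0\}\cup\{z:|y|<A|z|^{1-a/2}\}$. Let $\Gamma$ be its upper boundary, $|z|=(A/\sin\arg z)^{2/a}$, oriented from left to right. For $a=2$ this is the line $y=A$. Define

$$v_\Sigma(z)=\frac1n\sum_k\frac{\sigma_k^2}{|z-\sigma_k|^2},\qquad Q_z=\Big\{w:|1+zw|\le\frac12,\ 0\le\Im w\le\frac{3y}{|z|^2}\Big\},$$

and define $v_S$ in the same way from the $\lambda_k$. The set $\{v_\Sigma<1\}$ is the inversion domain of Deitmar (2025).

The set $Q_z$ is closed and convex. For $w\in Q_z$,

$$\tfrac23|z|\le|1/w|\le2|z|,\qquad 0\le\Im(-1/w)\le12y.\tag{7}$$

So if $z\in\overline{U_A}$ and $y>0$, then $-1/w\in U_{A'}$, where $A'=13\cdot2^{|1-a/2|}A$.

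**Lemma 1** *If $A\ge1$ is a large enough constant, the following hold for all $\Sigma\in\mathcal S_a$.*

(i) *For $z\in\Gamma$, we have $s,\tilde s\in Q_z$ and $v_\Sigma(u),v_\Sigma(\tilde u)\le1/2$. On $\mathcal G$ we also have $s_n\in Q_z$.*

(ii) *If $f$ is entire, real on $\mathbb R$ and bounded on $U_{A'}$, then on $\mathcal G$,*

$$p\{\widehat H(f)-H_p(f)\}=\frac n\pi\,\Im\int_\Gamma\int_{s(z)}^{s_n(z)}f(-1/w)\,dw\,dz,\tag{8}$$

*where the inner integral is along a segment.*

*Proof* (i) Suppose $y\ge A|z|^{1-a/2}$, which forces $|z|\ge A^{2/a}$. Put $a'=\min(a/2,1)$. A term of $v_S(z)$ with $\lambda_k\le|z|/2$ is at most $(2\rho\sigma_k/|z|)^{a'}$, and $\sum_k\sigma_k^{a'}\le Cn$. There are at most $p(2\rho L/|z|)^a$ other terms, each at most $|z|^2/y^2\le|z|^a/A^2$. Hence

$$v_S(z)\le\rho^{a+1}\epsilon_A,\qquad v_\Sigma(z)\le\epsilon_A,\tag{9}$$

with $\epsilon_A\to0$ as $A\to\infty$. By (1) and the inequality $|z|^2\le2|z-\lambda|^2+2\lambda^2$,

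$$|1+zs_n|\le\sqrt{c_nv_S},\qquad 0\le|z|^2\Im s_n\le2y(1+v_S).$$

For large $A$ this gives $s_n\in Q_z$ on $\mathcal G$. Taking expectations gives $\tilde s\in Q_z$.

Now replace $(\Sigma,n)$ by $(\Sigma\otimes I_N,nN)$. This preserves $H_p$, $c_n$ and the class. As $N\to\infty$, the expected transform converges to $s$ (Silverstein 1995), so $s\in Q_z$.

Finally, $u$ and $\tilde u$ have imaginary part at least $y$ and satisfy (7). So (9) applies at these points with $2^{-|1-a/2|}A$ in place of $A$.

(ii) With $s$ in place of $s_n$, formula (2) returns $H_p(f)$. This follows by substituting $z=\zeta(u)$ on a large circle and taking residues, as in Li and Yao (2015). Let $\Psi(z)$ be the inner integral in (8). Then $\Psi'=s_n'f(u_n)-s'f(u)$, and integration by parts gives

$$p\{\widehat H(f)-H_p(f)\}=-\frac n{2\pi\mathrm i}\oint\Psi\,dz.$$

The function $\Psi$ is analytic off a bounded real interval. Take as contour the boundary of $U_A\cap\{|z|<M\}$, and let $M\to\infty$ with the data fixed. Both transforms come from compactly supported probability measures. On the upper halves of the two circular arcs they therefore lie in $Q_z$ and differ by $O(M^{-2})$. The arcs contribute $O(1/M)$, and conjugation symmetry gives (8). □

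From now on $A$ is fixed. Let $\nu_k$ be the probability measure defined by $\int\phi\,d\nu_k=\sigma_k^{-1}\mathbb E[S\phi(S)]_{kk}$, and let $m_k$ be its Stieltjes transform. With $D=\Sigma(\tilde u-\Sigma)^{-1}$, set

$$e_k=z\operatorname{Cov}(s_n,R_{kk})+\frac{\kappa\sigma_k}n\int\frac{d\nu_k(\lambda)}{(z-\lambda)^2},\qquad\psi=\frac1n\sum_k\frac{\sigma_k^2}{(u-\sigma_k)(\tilde u-\sigma_k)},$$

$$\varepsilon_1=z\operatorname{Cov}(s_n,\operatorname{tr}DR),\qquad\varepsilon_2=\frac1n\mathbb E\operatorname{tr}DSR^2=\frac1n\sum_k\frac{\sigma_k^2}{\tilde u-\sigma_k}\int\frac{d\nu_k(\lambda)}{(z-\lambda)^2}.$$

**Lemma 2** *Let $\Sigma\in\mathcal S_a$. On $\Gamma$ we have $|\psi|\le1/2$ and*

$$(\sigma_k-\tilde u)m_k=1+\tilde ue_k,\qquad n(\tilde s-s)=-\frac{\tilde u}u\,\frac{\varepsilon_1+\kappa\varepsilon_2}{1-\psi}.\tag{10}$$

*Moreover, for $F$ entire and real on $\mathbb R$, with $C$ independent of $F$,*

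$$\mathbb E\big[|\widehat H(F)-H_p(F)|\mathbf 1_{\mathcal G}\big]\le Cn^{-1/2}\sup_{z\in U_{A'}}(1+|z|)^{2a}|F(z)|.\tag{11}$$

*Proof* Gaussian integration by parts in each observation gives

$$\mathbb E[SR]=\mathbb E\big[(1-n^{-1}\operatorname{tr}SR)\,\Sigma R\big]-\kappa n^{-1}\mathbb E[\Sigma SR^2].$$

Here $1-n^{-1}\operatorname{tr}SR=-zs_n$ and $z\,\mathbb ER_{kk}=\sigma_km_k-1$. The $k$th diagonal entry therefore reads $m_k=-\tilde s(\sigma_km_k-1)-e_k$, which is the first identity in (10).

Insert this identity into $\sum_k\sigma_km_k=n(1-z/\tilde u)$ to get

$$z=\zeta(\tilde u)+\tilde u^2(\varepsilon_1+\kappa\varepsilon_2)/n.$$

Since $z=\zeta(u)$ and $\zeta(u)-\zeta(\tilde u)=(u-\tilde u)(1-\psi)$, the second identity follows. The bound on $\psi$ follows from Lemma 1(i) and the Cauchy–Schwarz inequality.

Next, $\|D\|\le2|z|/y$ and $\|SR^2\|\le|z|/y^2$. With (6), these give $|\varepsilon_1|+|\varepsilon_2|\le C|z|^2/y^3$. By (6) and (10), on $\Gamma$,

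$$\mathbb E|s_n-s|\le Cn^{-1/2}|z|^2/y^3\le Cn^{-1/2}|z|^{3a/2-1}.$$

Now (11) follows from (7), (8) and $\int_\Gamma|z|^{-1-a/2}|dz|<\infty$. □

We take $\delta$ so small that $|\ell'(t)|\le1/10$ and $\ell(t)\le t/10$ for $t\ge b$.

**Lemma 3** *Let $f:[b,\infty)\to[-1,1]$ be continuous and $K\ge1$. There is an entire function $F$, real on $\mathbb R$, such that*

$$\sup_{U_{A'}}(1+|z|)^{2a}|F(z)|\le e^{CK},\qquad\sup_{\Sigma\in\mathcal S_a}|H_p(F)-H_p(f)|\le C\mathcal E_K(f)+Ce^{-K\min(a,1)},$$

*with $C$ independent of $f$ and $K$.*

*Proof* Put $t_0=b$, $\ell_j=\ell(t_j)$ and $t_{j+1}=t_j+\ell_j/10$. Then $|\ell_{j+1}/\ell_j-1|\le1/100$, and the intervals $I(t_j)$ have bounded overlap. Let $T=be^K$, and let $N$ be the last index with $t_N\le T$. Then $N+1\le e^{CK}$.

Let $P_j$ be the best approximant of $f$ on $I(t_j)$ of degree less than $K$. Put $t_0^*=b-\ell_0$ and $t_j^*=t_{j+1}$ for $j\ge1$. With $\Phi$ the standard normal distribution function and $B$ a large constant, define

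$$\Phi_j(z)=\Phi\big(B\sqrt K(z-t_j^*)/\ell_j\big),\qquad\chi_j=\Phi_j-\Phi_{j+1},\qquad F=\sum_{j=0}^NP_j\chi_j .$$

Integration along horizontal lines shows that

$$|\Phi(w)-\mathbf 1_{\{\Re w>0\}}|\le\exp\big\{\big((\Im w)^2-(\Re w)^2\big)/2\big\}.\tag{12}$$

For a given $j$, write $z=t_j+\ell_j(\xi+\mathrm i\eta)$. Since $|P_j|\le2$ on $I(t_j)$, Bernstein's growth inequality gives $|P_j(z)|\le\{C(1+|\xi|+|\eta|)\}^K$.

*Real points.* Suppose $z=t\ge b$ and $t\notin I(t_j)$. The arguments of $\Phi$ in $\Phi_j$ and $\Phi_{j+1}$ then have the same sign and modulus at least $B\sqrt K(1+|\xi|)/11$. By (12), we can fix $B$ so large that

$$\sum_{j\le N:\ t\notin I(t_j)}(1+|P_j(t)|)\,|\chi_j(t)|\le e^{-K}.$$

Hence $|F|\le C$ on $[b,\infty)$. On $[b,T]$ we also have $\sum_{j\le N}\chi_j=\Phi_0-\Phi_{N+1}=1+O(e^{-K})$, so

$$|F(t)-f(t)|\le C\max_{j:\,t\in I(t_j)}E_K(f,t_j)+Ce^{-K}.$$

In this maximum $t/2\le t_j\le t$. Integrating over dyadic intervals with $H_p([t,\infty))\le(L/t)^a$ proves the second assertion.

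*Complex points.* Let $z\in U_{A'}$. We claim that $|\eta|\le C+|\xi|/2$. Choose $r_0$ such that $|y|\le|x|/8$ on $U_{A'}\cap\{|z|\ge r_0\}$.

- If $|z|\ge r_0$ and $|x-t_j|\ge t_j/2$, then $|y|\le3|x-t_j|/8$.
- If $|z|\ge r_0$ and $|x-t_j|<t_j/2$, then $|z|\asymp t_j$, so $|y|\le C\ell_j$.
- If $|z|<r_0$, then either $t_j\ge3r_0$ and $|y|\le|x-t_j|/2$, or $t_j<3r_0$ and $|y|\le C\ell_j$.

This proves the claim. By (12), $|\chi_j(z)|\le2e^{-B^2K\xi^2/5}$ when $|\xi|$ exceeds a constant, and $|\chi_j(z)|\le e^{CK}$ otherwise. Since $1+|z|\le CT(1+|\xi|)$, each term satisfies $(1+|z|)^{2a}|P_j\chi_j|\le e^{CK}$. Summing over $j$ finishes the proof. □

The next lemma combines moment matching with the usual second moment calculation for a random spike; see, for example, Cai et al. (2015).

**Lemma 4** *Let $2\le d\le n$. Let $\pi_+,\pi_-$ be probability measures on $[0,\frac12\sqrt{d/n}]$ whose moments of order less than $K$ agree. Draw $\theta\sim\pi_\pm$, an independent uniform unit vector $\mathbf v$, and then $n$ Gaussian observations with covariance $I_d+\theta\mathbf v\mathbf v^*$. The two laws of the sample are within total variation distance $2^{-K}$.*

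*Proof* Let $\mathcal L_{\theta,\mathbf v}$ be the likelihood ratio with respect to covariance $I_d$, and let $\mathcal L_\pm$ be its two mixtures. A Gaussian integral gives

$$\mathbb E_0\,\mathcal L_{\theta,\mathbf v}\mathcal L_{\theta',\mathbf v'}=(1-\theta\theta'|\mathbf v^*\mathbf v'|^2)^{-\beta n/2}.$$

The variable $|\mathbf v^*\mathbf v'|^2$ has law $\mathrm{Beta}(\beta/2,\beta(d-1)/2)$. In terms of rising factorials,

$$\mathbb E_0(\mathcal L_+-\mathcal L_-)^2=\sum_{k\ge K}\frac{(\beta n/2)_k(\beta/2)_k}{k!\,(\beta d/2)_k}\Big(\int\theta^k\,d(\pi_+-\pi_-)\Big)^2\le\sum_{k\ge K}\Big(\frac nd\Big)^k\Big(\frac d{4n}\Big)^k .$$

The total variation distance is at most half the square root of this quantity. □

### 5.2 Proof of Theorem 1

Here $\Gamma$ is the line $y=A$. We have $\sigma_1\le C\sqrt n$, $\operatorname{tr}\Sigma\le Cn$ and $\operatorname{tr}\Sigma^2+\operatorname{tr}\Sigma^4\le Cn^2$. Von Neumann's trace inequality gives $\operatorname{tr}\Sigma S^j\le\rho^j\operatorname{tr}\Sigma^{j+1}$. All derivatives of $f$ are bounded on horizontal strips.

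**Step 1: integrated variances.** Put $Y=n(s_n-\tilde s)=\operatorname{tr}R-\mathbb E\operatorname{tr}R$. By (5), $\mathbb E|Y|^2\le Cn^{-1}\mathbb E\operatorname{tr}\Sigma S|R|^4$. Since $\int|z|^2|z-\lambda|^{-4}dx\le C(1+\lambda^2)$,

$$\int|z|^2\,\mathbb E|Y|^2\,dx\le Cn.\tag{13}$$

Let $r_z=\min(|z|,\sqrt n)$. Then $\|D\|\le Cr_z$ and $\|RS^{1/2}\|^2\le C\rho r_z$. By (5) with $M=-RDR$,

$$\operatorname{Var}\operatorname{tr}DR\le Cn^{-1}r_z^3\,\mathbb E\big[\rho\operatorname{tr}\Sigma|R|^2\big].\tag{14}$$

As $r_z\le\lambda+\min(|z-\lambda|,\sqrt n)$, we have $\int r_z^3|z-\lambda|^{-2}dx\le C(\lambda^3+n)$. The integral of (14) is therefore at most $Cn$. Combining this with (13) by Cauchy–Schwarz, and bounding $\varepsilon_2$ from its definition, we get

$$\int|\varepsilon_1|\,dx\le C,\qquad\int|\varepsilon_2|\,dx\le CV.\tag{15}$$

**Step 2: linearization.** Split the inner integral of (8) at $\tilde s$. On $Q_z$ the derivative of $w\mapsto f(-1/w)$ is $O(|z|^2)$. Hence, on $\mathcal G$,

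$$n\int_{\tilde s}^{s_n}f(-1/w)\,dw=Yf(\tilde u)+O(|z|^2|Y|^2/n).$$

By (10), the other piece equals $-f_1(z)(\varepsilon_1+\kappa\varepsilon_2)$, where

$$f_1(z)=\frac{\tilde u}{u(1-\psi)}\int_0^1f\Big(\frac{-1}{s+t(\tilde s-s)}\Big)dt$$

is bounded. Define

$$g(\lambda)=\frac1\pi\Im\int_\Gamma\Big(\frac1{\lambda-z}+\frac1z\Big)f(\tilde u)\,dz,\qquad\Delta=-\frac1\pi\Im\int_\Gamma f_1\varepsilon_2\,dz .$$

Both $g'$ and $g''$ are bounded. By (13) and (15),

$$p\{\widehat H(f)-H_p(f)\}=\operatorname{tr}g(S)-\mathbb E\operatorname{tr}g(S)+\kappa\Delta+Z,\qquad\mathbb E[|Z|\mathbf 1_{\mathcal G}]\le C.\tag{16}$$

Now $|\Delta|\le CV$, and (5) gives $\operatorname{Var}\operatorname{tr}g(S)\le Cn^{-1}\mathbb E\operatorname{tr}\Sigma S=CV$. Since $V\ge c_nb^2$, part (i) follows.

**Step 3: pointwise bounds.** We claim that, on $\Gamma$,

$$n^{-1}\operatorname{tr}\Sigma(S+|z|)|R|^2\le C\rho.$$

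The function $(\lambda+|z|)/|\lambda-z|^2$ is at most $C$ for $\lambda\le|z|/2$, and at most $C|z|$ otherwise. The number $N$ of sample eigenvalues above $|z|/2$ is at most $Cn\rho^2/|z|^2$, and $\sum_{k\le N}\sigma_k\le C\sqrt{nN}$. This proves the claim.

It follows that $\mathbb E|Y|^2\le C$ and $|\varepsilon_2|\le C$. By (14), also $|\varepsilon_1|\le C|z|^2/n$. Thus, for $|z|\le\sqrt n$,

$$|\tilde u-u|\le C|z|^2/n,\qquad|e_k|\le C(|z|+\sigma_k)/n.\tag{17}$$

**Step 4: localization under (c).** Put

$$\tau=\frac{\operatorname{tr}\Sigma}n,\qquad\omega=\frac1n\sum_k\sigma_k^2\delta_{\sigma_k},\qquad\vartheta(r)=(1+r)^{-1/4}+(1+r)^{1/2}n^{-1/4}.$$

The measure $\omega$ lives on $[b,C\sqrt n]$, and $\omega([t,2t])\le C$ for all $t$. Summing over dyadic intervals gives

$$n^{-1}\sum_k\sigma_k^2\{\vartheta(\sigma_k)+\vartheta(\sigma_k)^2\}\le C.\tag{18}$$

By (c), $\omega([t,t+1])\le C(1/t+t^2/n)$.

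Let $|z|\le\sqrt n$ and $r=|u|\asymp|z|$. In $\int|u-t|^{-1}d\omega(t)$, the range $t\notin[r/2,2r]$ contributes at most $C\log(2+r)/r$. Split the remaining range according to whether $|t-\Re u|\le h$. For any $h\ge1$, it contributes at most $Ch(1/r+r^2/n)+C/h$. Optimizing in $h$, the whole integral is at most $C\vartheta(|z|)^2$.

By (4), $z=u+\tau+\int(u-t)^{-1}d\omega(t)$. Together with (17), this gives

$$|u-z+\tau|+|\tilde u-z+\tau|+|\psi|\le C\vartheta(|z|)^2,\qquad|z|\le\sqrt n.\tag{19}$$

Take $z=\sigma_k+\tau+\mathrm iA$. If $|z|\le\sqrt n$, then (10), (17) and (19) give $m_k(z)=\mathrm i/A+O(\vartheta(\sigma_k)^2)$. Since

$$1-A\,\Im m_k(z)=\int\frac{(\lambda-\sigma_k-\tau)^2}{(\lambda-\sigma_k-\tau)^2+A^2}\,d\nu_k(\lambda),$$

we obtain

$$\int\min\{1,(\lambda-\sigma_k-\tau)^2\}\,d\nu_k(\lambda)\le C\vartheta(\sigma_k)^2.\tag{20}$$

If $|z|>\sqrt n$, then $\vartheta(\sigma_k)$ is bounded below and (20) is trivial.

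**Step 5: the two main terms.** We have $\Delta=n^{-1}\sum_k\sigma_k^2\int h_k\,d\nu_k$, where

$$h_k(\lambda)=-\frac1\pi\Im\int_\Gamma\frac{f_1(z)\,dz}{(\tilde u-\sigma_k)(z-\lambda)^2},\qquad\text{while}\qquad g'(\lambda)=-\frac1\pi\Im\int_\Gamma\frac{f(\tilde u)\,dz}{(z-\lambda)^2}.$$

These functions are uniformly bounded and uniformly Lipschitz.

Replace $f_1(z)$ and $f(\tilde u)$ by $f(z-\tau)$, and $(\tilde u-\sigma_k)^{-1}$ by $(z-\tau-\sigma_k)^{-1}$. Each replacement has error $O(\vartheta(|z|))$, by (19) for $|z|\le\sqrt n$ and by boundedness otherwise. As $\vartheta(|z|)\le C\vartheta(\lambda)|z-\lambda|^{1/2}$, the integrals change by $O(\vartheta(\lambda))$. Cauchy's formula in the strip $|y|\le A$ then gives

$$g'(\sigma_k+\tau)=f'(\sigma_k)+O(\vartheta(\sigma_k)),\qquad h_k(\sigma_k+\tau)=\tfrac12f''(\sigma_k)+O(\vartheta(\sigma_k)).$$

By (20) and (18), $\Delta=(2n)^{-1}\operatorname{tr}\Sigma^2f''(\Sigma)+O(1)$. Likewise, (5) with $M=g'(S)-f'(\Sigma)$ yields

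$$\operatorname{Var}\{\operatorname{tr}g(S)-\operatorname{tr}f'(\Sigma)S\}\le\frac Cn\sum_k\sigma_k^2\int\{g'(\lambda)-f'(\sigma_k)\}^2d\nu_k(\lambda)\le C.$$

Substituting in (16) proves part (ii). □

### 5.3 Proof of Theorem 2

To control a phase at the end of the proof, we replace $\sigma_1$ by $\sigma_1+h$, $0\le h\le1$, with $W$ unchanged. All asymptotic statements below hold in probability, uniformly in $h$.

The companion matrix is $\underline S=n^{-1}\sum_k\sigma_k\mathbf w_k\mathbf w_k^*$, where the $\mathbf w_k^*$ are the rows of $W$. For fixed $k_0$, the vectors $\mathbf w_k/\sqrt n$, $k\le k_0$, are asymptotically orthonormal. The remaining terms have total norm at most $\rho\sigma_1k_0^{-1/a}$. Hence $\lambda_k/\sigma_1\to k^{-1/a}$ for each fixed $k$, and the leading eigenvector of $\underline S$ is asymptotically parallel to $\mathbf w_1$.

Put $r=\lambda_1/\sqrt n\sim Lc^{1/a}n^{1/a-1/2}$. Because $a<2$, we have $\sum_k\lambda_k=o(nr)$ and $\sum_k\lambda_k^2=O(nr^2)$. At distance at least $r/2$ from the $\lambda_k$, formula (1) gives $u_n=z/(1+G)$, where

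$$G=\frac1n\sum_k\frac{\lambda_k}{z-\lambda_k}=o(1),\qquad zG=\frac1n\sum_k\frac{\lambda_k^2}{z-\lambda_k}+o(r)=O(r).$$

So $s_n$ has no zeros there, and uniformly

$$u_n(z)=z-\frac1n\sum_k\frac{\lambda_k^2}{z-\lambda_k}+o(r).\tag{21}$$

We have $\widehat H(\sin)=\Im\widehat H(e^{\mathrm i\,\cdot})$. Deform the contour in (2) into the circle $|z-\lambda_1|=r$ and the rectangle with vertices $-r\pm\mathrm ir$ and $(\lambda_1+\lambda_2)/2\pm\mathrm ir$.

*The rectangle.* The term $k=1$ in (21) is $o(r)$. At each point, all but at most one of the terms $2\le k\le k_0$ are $o(r)$. The exceptional one is at most $\lambda_2^2/(nr)\le(1/2+o(1))r$. The terms $k>k_0$ total at most $Cr\sum_{k>k_0}k^{-2/a}$. Letting $k_0\to\infty$ gives $|\Im u_n|\le(3/2+o(1))r$. The other factors are polynomial in $n$, so the rectangle contributes at most $e^{(3/2+o(1))r}$.

*The circle.* On $1/2\le|\xi|\le2$, formula (21) gives

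$$\phi_n(\xi):=\{u_n(\lambda_1+r\xi)-\lambda_1\}/r=\xi-1/\xi+o(1).$$

By Hurwitz's theorem, $\phi_n'$ has a unique zero $\xi_n$ near $-\mathrm i$. It is simple and tends to $-\mathrm i$. Put $z_*=\lambda_1+r\xi_n$ and $u_*=u_n(z_*)$, so that $-\Im u_*=(2+o(1))r$. After an integration by parts, the contribution of the circle to $p\widehat H(e^{\mathrm i\,\cdot})$ is

$$\frac n{2\pi}\oint e^{\mathrm iu_n}\,\frac{1-2zu_n'/u_n}{u_n^2}\,dz.$$

Use the path $\xi=\xi_ne^{\mathrm i\theta}$, $|\theta|\le\pi$. The function $\mathrm i\{\phi_n(\xi)-\phi_n(\xi_n)\}$ converges in $C^3$ to $2\cos\theta-2$, and its derivative vanishes at $\theta=0$. Its real part is therefore at most $-\theta^2/C$. Laplace's method evaluates the contribution as $(1+o(1))e^{\mathrm iu_*}/(2\sqrt\pi r^{3/2})$. Consequently,

$$p\widehat H(\sin)=\frac{e^{-\Im u_*}}{2\sqrt\pi\,r^{3/2}}\{\sin(\Re u_*)+o(1)\}.\tag{22}$$

*The phase.* Since $u_n'(z_*)=0$,

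$$\frac{du_*}{dh}=u_*^2\,\partial_hs_n(z_*)=-\frac{u_*^2}{n^2}\,\mathbf w_1^*(\underline S-z_*)^{-2}\mathbf w_1=-\xi_n^{-2}+o(1)=1+o(1).$$

So, with probability tending to one, the set $\{h\in[0,1]:|\sin\Re u_*|\le\epsilon\}$ has measure at most $C\epsilon$. The statistic $u_*$ is the same function of the data for every $h$, and the laws of the data at $h$ and at $0$ have Kullback–Leibler divergence $O(n/\sigma_1^2)\to0$. By Fubini's theorem and Pinsker's inequality, at $h=0$,

$$\limsup_n\mathbb P(|\sin\Re u_*|\le\epsilon)\le C\epsilon.$$

With (22), this gives $\log|\widehat H(\sin)|=(2+o_P(1))r$. □

### 5.4 Proof of Theorem 3

**Upper bound.** Take $F$ from Lemma 3. By (11), the truncated estimator has risk at most

$$Cn^{-1/2}e^{CK}+C\mathcal E_K(f)+Ce^{-K\min(a,1)}+2e^{-n}.$$

Choose $K=\lceil\gamma\log n\rceil$ with $\gamma$ small.

**Lower bound.** Let $K=\lceil2\log n\rceil$. For each $j\ge0$ with $2^{ja}\le\sqrt n$, choose $t_j\in[2^jb,2^{j+1}b)$ at which $E_K(f,\cdot)$ is at least half its supremum over that interval. By Hahn–Banach duality (Lepski et al. 1999), there are probability measures $\pi_j^\pm$ on $I(t_j)$ whose moments of order less than $K$ agree, and such that

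$$\int f\,d(\pi_j^+-\pi_j^-)=2E_K(f,t_j).$$

Put $N_j=\lfloor\epsilon2^{-ja}p\rfloor$. We define two priors. For each $j$, take $N_j$ eigenvalues equal to $t_j$, and $N_j$ more drawn independently from $\pi_j^\pm$. All remaining eigenvalues equal $b$, and the eigenvector matrix is independent and Haar distributed.

For a small constant $\epsilon$, we have $2\sum_jN_j\le p$ and $N_j<n$. For $t>L$, the number of eigenvalues in $[t,\infty)$ is at most $C\epsilon pt^{-a}\le p(L/t)^a$. For $t\le L$ the tail constraint is vacuous. So both priors live on $\mathcal S_a$.

Pass from one prior to the other by changing the law of one random eigenvalue at a time, conditionally on the others. Group this eigenvalue $\sigma\in I(t_j)$ with the $N_j$ fixed eigenvalues $t_j$, and put $d=N_j+1$. By Haar invariance, we may first rotate this block by an independent Haar matrix. Its covariance becomes $t_j(I_d+\theta\mathbf v\mathbf v^*)$, with $\mathbf v$ uniform and

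$$0\le\theta=\sigma/t_j-1\le\delta t_j^{-a/2}\le\tfrac12\sqrt{d/n},$$

provided $\delta$ is small in terms of $\epsilon,a,b,c$.

The full sample arises by appending independent coordinates and applying an independent rotation. Neither operation increases total variation. By Lemma 4, each change costs at most $2^{-K}$. The two laws of the data are therefore within distance $p2^{-K}\le1/2$.

Under each prior, $H_p(f)$ has standard deviation at most $p^{-1/2}$. Its two means $M_\pm$ satisfy

$$M_+-M_-=\sum_j\frac{2N_j}pE_K(f,t_j)\ge C^{-1}\mathcal E_K(f)-Cn^{-1/2},$$

where the last term accounts for the omitted values of $j$. Every estimator satisfies $\mathbb E_+|\widehat T-M_+|+\mathbb E_-|\widehat T-M_-|\ge(M_+-M_-)/2$. Hence $\mathcal R_n(f,a)\ge(M_+-M_-)/4-p^{-1/2}$, which completes part (i).

**Part (ii).** We use Bernstein's theorem (DeVore and Lorentz 1993, Chap. 7). If a function is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $q>1$ around an interval, its approximation errors are at most $C_qMq^{-K}$. Conversely, errors at most $Mq^{-K}$ for all $K\ge1$ give an extension to each ellipse of parameter $q'<q$, bounded by $C_{q,q'}(M+\|f\|_\infty)$.

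Suppose the extension to $\Omega_\epsilon$ exists. The set $\Omega_\epsilon$ contains an ellipse of fixed parameter around each $I(t)$, so $E_K(f,t)\le Ct^Cq^{-K}$. Since also $E_K(f,t)\le1$, raising this bound to a small power gives $E_K(f,t)\le Ct^{a/2}q_1^{-K}$ with $q_1>1$. Thus $\mathcal E_K(f)\le Cq_1^{-K}$, and part (i) gives a polynomial rate.

Conversely, suppose the rate is polynomial. The lower bound with $n=\lfloor e^{K/2}\rfloor$ gives $\mathcal E_K(f)\le Cq^{-K}$ for some $q>1$. Hence $E_K(f,t)\le Ct^aq^{-K}$. So $f|_{I(t)}$ extends, with bound $Ct^a$, to an ellipse containing the disc $|z-t|<\epsilon t^{1-a/2}$, where $\epsilon$ does not depend on $t$.

In particular, $f$ is real analytic on $[b,\infty)$, and each extension agrees with $f$ on the part of that half-line inside its disc. Two overlapping discs share an interval of $[b,\infty)$, so their extensions agree. For small $\epsilon$ we have $t\le2|z|$ on each disc, which gives polynomial growth. □

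### 5.5 Proof of Theorem 4

Let $a<2$. If $\ell(t)\ge(K+1)\pi$, the sine takes alternating values $\pm1$ at $K+1$ points of $I(t)$, so $E_K(\sin,t)=1$. If $\ell(t)\le K/(2e)$, Taylor's formula gives $E_K(\sin,t)\le2^{-K}$. Both thresholds occur at $t\asymp K^{2/(2-a)}$. Hence $\mathcal E_K(\sin)\asymp K^{-2a/(2-a)}$, and Theorem 3(i) applies.

For $a\ge2$, the upper bounds follow from Theorem 1(i) with $\kappa=0$, since paired real data are circular complex Gaussian.

For the lower bounds we use Le Cam's two-point inequality (Tsybakov 2009, Chap. 2). If two laws have bounded Kullback–Leibler divergence, the minimax risk is at least a constant times the difference of their targets. Changing diagonal variances from $d_k$ to $d_k+h_k$, with $|h_k|\le d_k/2$, has divergence at most $Cn\sum_kh_k^2/d_k^2$.

If $a>2$, take $d_k=t$ and $h_k=1/n$, where $t\in(b,L)$ and $\cos t\ne0$. The divergence is bounded and the targets differ by order $1/n$.

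If $a=2$, for $k\le\sqrt p$ choose $d_k\in2\pi\mathbb Z$ between $\frac L4\sqrt{p/k}$ and $\frac L2\sqrt{p/k}$, and put $h_k=1/(k\sqrt{\log n})$. For the other $k$, take $d_k=b$ and $h_k=0$. Both matrices lie in $\mathcal S_2$. The divergence is at most $C\sum_{k\le\sqrt p}1/(k\log n)\le C$, and the targets differ by $p^{-1}\sum_k\sin h_k\asymp\sqrt{\log n}/n$. □

### 5.6 Proof of Theorem 5

The eigenvalues (3) belong to $\mathcal S_2$ with $b=\alpha$ and $L=3$. They satisfy (c), because they are quantiles of a density that is $O(t^{-3})$. By Theorem 1(ii),

$$p\{\widehat H(\sin)-H_p(\sin)-\mu_n\}=\sum_k(S_{kk}-\sigma_k)\cos\sigma_k+O_P(1).$$

The summands are independent, and their fourth moments sum to at most $C\sum_k\sigma_k^4/n^2\le C$. The variance of the sum is

$$\frac2{\beta n}\sum_k\sigma_k^2\cos^2\sigma_k=\frac{c_n(1-\alpha)^2}\beta\sum_{k\le p}\frac{1+\cos2\sigma_k}k+O(1).\tag{23}$$

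We use van der Corput's estimate (Graham and Kolesnik 1991, Theorem 2.9). If $q\ge1$ and $|\phi^{(j)}|\asymp MN^{-j}$ for $1\le j\le q+2$ on an interval $J\subset[N,2N]$, then

$$\Big|\sum_{k\in J}e^{2\pi\mathrm i\phi(k)}\Big|\le C_qN\Big\{(MN^{-q-2})^{1/(2^{q+2}-2)}+M^{-1}\Big\}.$$

Apply it to $\phi(k)=\sigma_k/\pi$, with $M=\sqrt{p/N}$ and $p^\epsilon\le N\le p^{1-\epsilon}$. For $q$ large in terms of $\epsilon$, the bound is $O(Np^{-\epsilon'})$ with $\epsilon'>0$. By partial summation, this range contributes $o(1)$ to $\sum_kk^{-1}\cos2\sigma_k$. The remaining indices contribute at most $2\epsilon\log p+C$ in absolute value.

Since $\epsilon$ is arbitrary, (23) is asymptotic to $c(1-\alpha)^2\beta^{-1}\log n$. Lyapunov's theorem gives the stated limit. Pairing replaces $(c,\beta)=(c,1)$ by $(2c,2)$. This leaves the leading term of (23) unchanged and makes $\kappa=0$. □

## References

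Bai, Z. D., Chen, J. Q., Yao, J. F. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. *Australian & New Zealand Journal of Statistics*, *52*, 423–437.

Bakshi, A., Singh, A. V., Tan, X. (2026). Optimal spectrum estimation. arXiv:2609.30171.

Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, *39*, 1012–1041.

Cai, T. T., Ma, Z., Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, *161*, 781–815.

Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1, pp. 317–366). Amsterdam: North-Holland.

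Deitmar, B. (2025). Estimation of population linear spectral statistics by Marchenko–Pastur inversion. arXiv:2504.03390.

DeVore, R. A., Lorentz, G. G. (1993). *Constructive approximation*. Berlin: Springer.

El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Annals of Statistics*, *36*, 2757–2790.

Fanizza, M., O'Donnell, R., Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

Graham, S. W., Kolesnik, G. (1991). *Van der Corput's method of exponential sums*. Cambridge: Cambridge University Press.

Han, Y., Jiao, J., Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Proceedings of the 31st Conference on Learning Theory*.

Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

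Kong, W., Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, *45*, 2218–2247.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, *113*, 221–253.

Li, W. M., Yao, J. F. (2015). On generalized expectation-based estimation of a population spectral distribution from high-dimensional data. *Annals of the Institute of Statistical Mathematics*, *67*, 359–373.

Liu, Z., Hu, J., Bai, Z. D., Song, H. (2023). A CLT for the LSS of large-dimensional sample covariance matrices with diverging spikes. *Annals of Statistics*, *51*, 2246–2271.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Transactions on Information Theory*, *54*, 5113–5129.

Pastur, L., Shcherbina, M. (2011). *Eigenvalue distribution of large random matrices*. Providence: American Mathematical Society.

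Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large-dimensional random matrices. *Journal of Multivariate Analysis*, *55*, 331–339.

Silverstein, J. W., Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large-dimensional random matrices. *Journal of Multivariate Analysis*, *54*, 175–192.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Yin, Y. (2021). Spectral statistics of high dimensional sample covariance matrix with unbounded population spectral norm. arXiv:2104.03417.
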